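\documentclass[11pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\var}{\operatorname{var}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\UU}{\mathsf{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Horton laws and the Brownian limit for Gibbs trees with $o(1/r)$ interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study planted binary plane trees drawn from a Gibbs distribution, the form taken by entropy maximizers under constraints on averages. Each vertex contributes a bounded toll that may depend on its whole descendant subtree. We assume that the influence of the part of this subtree beyond depth $r$ is $o(1/r)$. First, we show that repeated Horton pruning restores the maximal entropy rate, and that the Horton laws hold at large orders with exponent $4$ for branch numbers and $2$ for branch lengths. Then we prove that the tree, rescaled to unit height, converges to the Brownian continuum random tree rescaled in the same way. Finally, we show that the assumption is sharp for the Horton exponent: an influence $O(1/r)$ can bring the ratios of branch numbers arbitrarily close to any $R>2$.
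\end{abstract}

\section{Introduction}

River networks and many other branching systems are described by the Horton-Strahler orders of their branches \cite{horton,strahler}. The number $N_k$ of branches of order $k$ tends to decrease geometrically, with $N_k/N_{k+1}\approx R$. This is the Horton law, and $R$ is the Horton exponent; see the survey \cite{kzsurvey}. A uniformly random binary tree has $R=4$ \cite{shreve,kzsurvey}, while large rivers often have a larger exponent.

Chunikhina \cite{chun} showed that the trees with $N_k\approx R^{K-k}$ have entropy rate
\[
\mathscr H_\infty(R)=1-\frac{1-H(2/R)}{2-2/R},
\]
where $H$ is the binary entropy. This rate reaches its maximum, one bit per vertex, only at $R=4$. She asked why rivers fall short of the maximum. Following \cite{tejedor}, she suggested that they maximize entropy subject to local constraints.

The present paper asks how far a constraint must reach in order to change the Horton exponent. We consider constraints that act along the tree and enter with finite weights. Entropy maximization then gives a Gibbs distribution, in which a tree $T$ has probability proportional to $\exp\sum_v\phi(T_v)$. Here $T_v$ is the subtree rooted at $v$ and $\phi$ is a bounded function, called the toll. Let $\var_r$ be the largest change in $\phi$ that can be caused by altering a tree beyond depth $r$. We find that the threshold is $1/r$.

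If $\var_r=o(1/r)$, the interaction disappears at large scales, however strong it is locally. The Horton exponent is $4$, the entropy rate tends to $1$ under pruning, and the tree rescaled to unit height has a Brownian limit. With $\var_r=O(1/r)$, the ratios $N_k/N_{k+1}$ can be brought arbitrarily close to any $R>2$. Within this class of models, therefore, local constraints cannot explain a limiting exponent other than $4$.

Earlier universality results in this direction concern branching processes. Burd, Waymire and Winn \cite{bww} proved that pruning drives critical Galton-Watson trees with bounded offspring to the critical binary tree. Kovchegov and Zaliapin \cite{kzgw} enlarged this domain of attraction and found other attractors for heavy-tailed offspring. Brandenberger, Devroye and Reddad \cite{bdr} showed that conditioned Galton-Watson trees of size $n$ with finite variance have order about $\log_4 n$. The Brownian limit is due to Aldous \cite{aldous}. It was extended to multitype trees by Miermont \cite{miermont}, and to a general class of branching Markov processes by Horton and Powell \cite{hp}. Gibbs distributions have been used for drainage networks on a grid \cite{tk} and for plane trees with degree-dependent energy \cite{bakhtin}. A toll of finite range can be recoded as a multitype Galton-Watson tree. For the tolls considered here there is in general no such recoding with finitely many types, and the variations need not even be summable.

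Conditions on $\var_r$ are classical for one-dimensional Gibbs measures. There, summable variations give uniqueness \cite{walters}, and variations of order $1/r$ allow phase transitions \cite{hofbauer}. From that theory we borrow the idea of giving each site a random finite range \cite{berbee,kalikow}. A tree can be cut and reassembled at no cost at the places that no range crosses. The main work is to show that such places separate nearly all of its major confluences.

Section \ref{sec:prelim} gives the definitions. Section \ref{sec:skeleton} states a comparison between Gibbs trees and uniform trees. Section \ref{sec:main} contains the results on entropy rates, Horton laws and the scaling limit, together with the sharpness theorem. The proofs are collected in the Appendix, Section \ref{sec:app}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Planted binary plane trees}

Let $\mathscr T_{2n}$ be the set of planted binary plane trees with $n$ leaves. Its cardinality is the Catalan number $\mathcal C_{n-1}$. We drop the stem and call its upper end the root. A tree is then a finite subset of $\{0,1\}^*$ in which every vertex has zero or two children. We write $|t|$ for the number of leaves of $t$, $h(t)$ for its height, and $[t]_r$ for its set of vertices of depth at most $r$. The \emph{basin} $t_v$ is the tree formed by $v$ and its descendants.

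\subsection{Horton-Strahler ordering}

Leaves have order $1$. A vertex whose children have orders $i$ and $j$ has order $\max(i,j)$ if $i\ne j$, and order $i+1$ if $i=j$. The order $K$ of a tree is the order of its root. A \emph{branch} is a maximal path of vertices of equal order, and its \emph{head} is its vertex farthest from the root. Let $N_k$ be the number of branches of order $k$, and let $S_k$ be the number of vertices of order at least $k$. The mean length of the branches of order $k$ is
\[
\Lambda_k=(S_k-S_{k+1})/N_k .
\]

\subsection{Skeletons}

A \emph{skeleton} of a tree is a nonempty set of vertices that is closed under taking parents. A skeleton vertex is a \emph{tip} if none of its children is in the skeleton, and a \emph{fork} if two are. Every other skeleton vertex has one child outside the skeleton, whose basin is a \emph{side tree}. We use two kinds of skeleton.
\begin{itemize}
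\item The \emph{Horton skeleton of level $k$} consists of the vertices of order at least $k$. It has $N_k$ tips and $S_k$ vertices.
\item A \emph{spanned skeleton} consists of $m$ distinct leaves, chosen uniformly at random, and their ancestors.
\end{itemize}

A skeleton with $m$ tips and $S$ vertices splits into $2m-1$ \emph{chains}. A chain starts at the root or at a child of a fork, and ends at the first fork or tip that it meets. Its length $\lambda_e$ is its number of vertices, so that $\sum_e\lambda_e=S$. Contracting each chain to a vertex gives the \emph{shape} $\tau\in\mathscr T_{2m}$. The shape $\tau_k$ of the Horton skeleton of level $k$ is the result of $k-1$ Horton prunings, and $N_j(\tau_k)=N_{k+j-1}(T)$.

We label the tips by $1,\dots,m$ uniformly at random. The \emph{profile} $Y$ of the skeleton is its labeled shape together with the relative lengths $(\lambda_e/S)_e$. Let $\UU_m$ be the distribution of a uniform labeled shape together with an independent uniform vector on the simplex. For a Borel set $\mathcal A$ of profiles, $\mathcal A^\eps$ is the set of profiles obtained from members of $\mathcal A$ by changing the length vector by at most $\eps$ in $\ell^1$ norm.

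\subsection{Gibbs distributions}

A \emph{toll} is a bounded real function $\phi$ on finite trees. It defines a distribution $P_n$ on $\mathscr T_{2n}$ by
\[
P_n(T)=\frac{e^{\Phi(T)}}{Z_n},\qquad \Phi(T)=\sum_{v\in T}\phi(T_v).
\]
Among all distributions with the same mean of $\Phi$, this one has the largest entropy. The \emph{variations} of $\phi$ are
\[
\var_r=\sup\{|\phi(s)-\phi(t)|:\ [s]_r=[t]_r\},\qquad r\ge0 .
\]
Our main assumption is
\begin{equation}\label{eq:hyp}
\lim_{r\to\infty} r\var_r=0 .
\end{equation}
The results under this assumption use $\phi$ only through a nonincreasing $o(1/r)$ upper bound on $\var_r$. The toll may therefore depend on $n$, as long as that bound does not.

\subsubsection*{Example}
Suppose that we prescribe the mean numbers of occurrences of finitely many local patterns, and that some distribution of full support meets the prescription. The entropy maximizer is then a Gibbs distribution. Its toll is the combination of the pattern indicators given by the Lagrange multipliers. Here $\var_r=0$ for large $r$, so our results apply whenever the multipliers stay bounded in $n$.

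An example of infinite range is $\phi(t)=\sum_{j\ge1} j^{-3}F_j([t]_j)$, with arbitrary uniformly bounded functions $F_j$. The toll $\phi(t)=1/\big((h(t)+2)\ln(h(t)+2)\big)$ satisfies (\ref{eq:hyp}) although its variations are not summable.

\section{Distribution of a skeleton with given size}\label{sec:skeleton}

Our first theorem says that when the chains of a skeleton are long on average, the interaction felt by its profile is negligible per tip.

\begin{thm}\label{thm:skeleton}
Assume (\ref{eq:hyp}). For every $\eps\in(0,1)$ there is $\ell_0$ with the following property. Draw a tree from $P_n$, and take either a Horton skeleton of a given level or a spanned skeleton. Let $\PP$ be the conditional distribution given that the skeleton has $m$ tips and $S$ vertices. If $S\ge\ell_0m$, then for every $t\in\mathscr T_{2m}$ and every Borel set $\mathcal A$ of profiles,
\begin{gather}
e^{-\eps m}\le \mathcal C_{m-1}\,\PP(\tau=t)\le e^{\eps m},\label{eq:a}\\
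\PP(Y\in\mathcal A)^2\le e^{\eps m}\big(\UU_m(\mathcal A^\eps)+\eps^m\big),\label{eq:b}\\
\PP(Y\in\mathcal A)\le \UU_m(\mathcal A^\eps)+2\eps m.\label{eq:c}
\end{gather}
The number $\ell_0$ does not depend on $n$, $m$, $S$ or the level.
\end{thm}

The proof is in Section \ref{ssec:pf1}. We use the theorem in two ways. For fixed $m$, inequality (\ref{eq:c}) shows that $Y$ converges in distribution to $\UU_m$ as $S\to\infty$. For large $m$, call a sequence of sets $\mathcal A_m$ \emph{rare} if $\UU_m(\mathcal A_m^\delta)$ decays exponentially in $m$ for some fixed $\delta>0$. Taking $\eps$ small in (\ref{eq:b}), we find for each rare sequence constants $\ell_0,C,c>0$ such that
\begin{equation}\label{eq:rare}
\PP(Y\in\mathcal A_m)\le Ce^{-cm}\qquad\text{whenever } S\ge\ell_0m .
\end{equation}

\section{Entropy rates, Horton laws and the scaling limit}\label{sec:main}

\subsection{Horton laws and the entropy rate of the pruned tree}

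\begin{thm}\label{thm:horton}
Assume (\ref{eq:hyp}). For every $\eps>0$ there are $k_0$ and $M$ such that, for every $n$, with $P_n$-probability at least $1-\eps$,
\[
\left|\frac{N_k}{N_{k+1}}-4\right|\le\eps
\quad\text{and}\quad
\left|\frac{\Lambda_{k+1}}{\Lambda_k}-2\right|\le\eps
\qquad\text{for all $k\ge k_0$ with $N_k\ge M$.}
\]
Moreover, for each fixed $k$ there is $c_k>0$ such that $P_n(N_k\ge c_kn)\to1$, and $K/\log_4n\to1$ in probability.
\end{thm}

Both laws thus hold simultaneously at all orders except a bounded number of the lowest and the highest. The constraint may change the lowest orders, and it may lower the entropy rate of the tree. The next statement shows that this loss of entropy is confined to low orders.

\begin{cor}\label{cor:entropy}
Assume (\ref{eq:hyp}), and let $H(\tau_k)$ be the Shannon entropy in bits of the pruned tree $\tau_k$ under $P_n$, where $\tau_k$ is empty if $K<k$. Then
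\[
\lim_{k\to\infty}\ \limsup_{n\to\infty}\ \left|\frac{H(\tau_k)}{\E[2N_k]}-1\right|=0 .
\]
\end{cor}

Here $2N_k$ is the number of vertices of $\tau_k$ as a planted tree, so the limit is the maximal rate $\mathscr H_\infty(4)=1$. Both statements are proved in Section \ref{ssec:pf2}.

\subsection{The Brownian limit}

Let $\mathcal T$ be the Brownian continuum random tree \cite{aldous}, with its root and its mass measure. We regard a finite tree as a rooted metric measure space, with the graph distance and the uniform probability measure on its leaves. We write $T/a$ for this space with distances divided by $a$.

\begin{thm}\label{thm:crt}
Assume (\ref{eq:hyp}) and let $T$ have distribution $P_n$. As $n\to\infty$,
\[
T/h(T)\longrightarrow \mathcal T/h(\mathcal T)
\]
in distribution for the rooted Gromov-Hausdorff-Prokhorov topology, and $\ln h(T)/\ln n\to1/2$ in probability.
\end{thm}

The proof is in Section \ref{ssec:pf3}. In hydrological terms, the last assertion says that the Hack exponent, which relates the longest flow path to the size of the basin, equals $1/2$.

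\subsection{Horton exponents at the threshold}

In Theorem \ref{thm:horton}, the bound $o(1/r)$ cannot be replaced by $O(1/r)$.

\begin{thm}\label{thm:sharp}
Let $R>2$, and consider the statement
\begin{equation}\label{eq:sharp}
\lim_{n\to\infty}P_n\big(|N_k/N_{k+1}-R|\le\eps\big)=1 .
\end{equation}
\begin{enumerate}
\item For every $\eps>0$ there is a toll with $\var_r=O(1/r)$ such that (\ref{eq:sharp}) holds for every $k\ge1$.
\item For every sequence $\omega_r\to\infty$ there is a toll with $\var_r=O(\omega_r/r)$ such that, for every $\eps>0$, (\ref{eq:sharp}) holds for all sufficiently large $k$.
\end{enumerate}
\end{thm}

The proof is in Section \ref{ssec:pf4}. The position of the threshold has a simple explanation. The Horton exponent depends on a bounded number of choices per branch, so changing it takes an energy of order one per branch. A basin of height $r$ has a main branch of about $r$ vertices, and each of them must supply about $1/r$.

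\section{Conclusion}

For Gibbs trees whose bounded tolls have variations $o(1/r)$, we proved that the Horton exponents, the entropy rate after pruning and the scaling limit at unit height are those of the uniform tree. For the exponent of branch numbers this condition is sharp. A limiting exponent such as $4.5$ therefore requires, in a model of this kind, an interaction that is felt across whole basins.

The theorems do not cover strictly forbidden patterns, which correspond to infinite tolls. Nor do they cover constraints that are local in the plane, since these can couple vertices that are far apart in the tree. We also leave open whether the normalization by the height in Theorem \ref{thm:crt} can always be replaced by a deterministic one.

\section{Appendix}\label{sec:app}

Assumption (\ref{eq:hyp}) is in force until Section \ref{ssec:pf4}. The positive constants $c$ and $C$ may change from line to line. They may depend on the bound on the variations and on auxiliary parameters already fixed, such as $\eps$, $\delta$ and $\ell_0$. They never depend on $n$, $k$, $m$, $S$ or the truncation level $L$ introduced below.

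\subsection{Auxiliary lemmas}\label{ssec:aux}

Fix $n$, $m$, $S$ and the kind of skeleton, and put $\ell=S/m$. A \emph{skeletal tree} is a tree with $n$ leaves together with a skeleton of that kind with $m$ tips and $S$ vertices. Under $\PP$, its probability is proportional to $e^{\Phi}$.

The kind of skeleton is a condition on the side trees and on the basins of the tips only. In a spanned skeleton, every tip is a leaf. In a Horton skeleton of level $k$, every side tree has order less than $k$, and every tip has order $k$ and no child of order $k$. Hence rearranging a skeleton together with the trees attached to it gives another skeletal tree.

\emph{Random ranges.} Put
\[
a_r(t)=\inf\{e^{\phi(s)}:[s]_r=[t]_r\},\qquad \psi_0=a_0,\qquad \psi_r=a_r-a_{r-1}\quad(r\ge1).
\]
The function $\psi_r$ is nonnegative and depends only on $[t]_r$. Also $e^{\phi-\var_r}\le a_r\le e^{\phi}$.

Fix an integer $L\ge1$. A \emph{configuration} is a skeletal tree with a \emph{range} $\rho_v\in\{0,\dots,L\}$ at each skeleton vertex. Let $\PP_L$ be the distribution on configurations with weights
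\[
\prod_{v\text{ in the skeleton}}\psi_{\rho_v}(T_v)\ \prod_{v\text{ outside}}e^{\phi(T_v)} .
\]
Summing over the ranges replaces each $\psi$ by $a_L$. So, for every event $A$ determined by the skeletal tree,
\begin{equation}\label{eq:trunc}
e^{-S\var_L}\,\PP(A)\le\PP_L(A)\le e^{S\var_L}\,\PP(A).
\end{equation}
Given the skeletal tree, the ranges are independent, and for $r\le L$ the probability that $\rho_v\le r$ is $a_r(T_v)/a_L(T_v)\ge e^{-\var_r}$.

\emph{Cuts.} A skeleton vertex $x$ is a \emph{cut} if $\rho_v\le \operatorname{dist}(v,x)$ for every proper ancestor $v$ of $x$. The root is always a cut. Decreasing the ranges can only add cuts. By the Harris inequality \cite{harris}, increasing functions of the set of cuts are therefore nonnegatively correlated, given the skeletal tree.

If $x$ is a cut, the factors $\psi_{\rho_v}(T_v)$ of its proper ancestors do not depend on $T_x$. Suppose that we break a configuration by detaching some of its cuts from their parents, and reassemble the pieces into a tree, with one piece in each vacated place. No range reaches past a vacated place of its own piece. Hence the weight is unchanged, and the same vertices are cuts.

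\emph{Segments.} A \emph{segment} is the part of a chain from one cut up to, but not including, the next cut on that chain. It carries its side trees and its ranges. Deleting all segments and closing the gaps leaves the \emph{core}. Let $J$ be the set of chains that contain a cut.

By the reassembly property, given the core and the multiset of segments, all arrangements of the segments in ordered lists on the chains of $J$ are equally likely. Such an arrangement is obtained by placing the segments and $|J|-1$ separators at independent uniform points of $[0,1]$. This gives the following description.
\begin{quote}
(D) Draw $(D_e)_{e\in J}$ uniformly from the simplex. Given this vector, each segment goes independently to chain $e$ with probability $D_e$.
\end{quote}

For an integer $\mu\ge1$, a \emph{$\mu$-window} is a set of $\mu$ consecutive vertices of a chain. For a chain $e$, put
\[
Q_\mu(e)=\sum_{\text{segments on }e}\frac{\min(\text{length},\mu)}{\mu},
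\qquad
X_\mu(e)=\frac{\#\{\mu\text{-windows of $e$ containing a cut}\}}{\mu}.
\]
Assign each window that contains a cut to the last cut in it. A cut that starts a segment receives at most $\min(\text{length},\mu)$ windows, and the last cut of the chain receives at most $\mu$. Hence
\begin{equation}\label{eq:XQ}
X_\mu(e)\le Q_\mu(e)+1 .
\end{equation}

The first lemma is a second moment estimate of the kind used in random covering \cite{shepp}.

\begin{lem}\label{lem:cuts}
For each $L$ there is a nondecreasing function $g$ such that, given the skeletal tree, every $\mu$-window contains a cut with $\PP_L$-probability at least $g(\mu)$. It satisfies
\[
g(\mu)\ge c\,(\mu/L)^{1/16}\quad(\mu\le L),\qquad 1-g(2jL)\le(1-c)^j\quad(j\ge1).
\]
\end{lem}

\begin{proof}
Put $b_r=\max(\var_r,1/(16r))$. This sequence is nonincreasing and equals $1/(16r)$ for large $r$. Let $(\bar\rho_i)_{i\in\mathbb Z}$ be independent variables in $\{1,\dots,L\}$ with $\Pr(\bar\rho_i\le r)=e^{-b_r}$ for $1\le r<L$. Call $x\in\mathbb Z$ \emph{free} if $\bar\rho_{x-r}\le r$ for all $r\ge1$. Let $g(\mu)$ be the probability that $\{1,\dots,\mu\}$ contains a free point. The variables $\bar\rho_i$ stochastically dominate the ranges along any path from the root, which gives the first assertion.

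Put $u_d=\prod_{r=1}^d\Pr(\bar\rho_0\le r)$. For $0\le d\le L$, this number lies between $c(1+d)^{-1/16}$ and $C(1+d)^{-1/16}$. A point is free with probability $u_L$, and two points at distance $d$ are both free with probability $u_Lu_d$. For $\mu\le L$, the second moment inequality gives
\[
g(\mu)\ge\frac{(\mu u_L)^2}{2\mu u_L\sum_{d<\mu}u_d}\ge c\,(\mu/L)^{1/16}.
\]
Finally, an interval of length $2jL$ contains $j$ intervals of length $L$ separated by gaps of length $L$. These contain free points independently, each with probability $g(L)\ge c$.
\end{proof}

The second lemma shows that short chains are unlikely. A short chain has some chance of containing a cut, and once it has one, segments from other chains can be inserted into it.

\begin{lem}\label{lem:short}
Fix $L$, a shape $\tau$, a set $F$ of its chains, and integers $1\le\mu_e\le\ell/8$ for $e\in F$. Then
\[
\PP_L\big(\mu_e\le\lambda_e<2\mu_e\text{ for all }e\in F\ \big|\ \tau\big)\le\prod_{e\in F}\frac{28\,\mu_e}{\ell\,g(\mu_e)^2}.
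\]
\end{lem}

\begin{proof}
Fix $e\in F$ and write $\mu=\mu_e$. Condition on $\tau$ and on the stated inequalities for $F\setminus\{e\}$. By induction, it suffices to bound the conditional probability $\pi$ of $\{\mu\le\lambda_e<2\mu\}$ by the factor of $e$. We first show that, under this conditioning, every chain $e'\notin F$ satisfies
\begin{equation}\label{eq:seven}
\E\big[\mathbf 1\{e\in J,\ \lambda_e<2\mu\}\,X_\mu(e')\big]\le7 .
\end{equation}

Only configurations with $e,e'\in J$ contribute. Condition further on everything except the arrangement of the $p$ segments that lie on $e$ and $e'$. These segments are put in uniformly random order, and $e$ receives the first $I$ of them, where $I$ is independent and uniform on $\{0,\dots,p\}$. Give each segment the value $\min(\text{length},\mu)/\mu\le1$. Let $Q$ be the total value, and put $q=\lfloor Q/3\rfloor$.

Read the ordered segments in consecutive groups, closing a group as soon as its value is at least $2$. A closed group has value less than $3$, so at least $q$ groups are closed. Permuting the first $q$ groups is a bijection on orderings. Hence, if $q\ge1$, the first group has expected cardinality at most $p/q$.

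The event $\lambda_e<2\mu$ implies $Q_\mu(e)<2$, which means that $I$ is less than the cardinality of the first group. Its probability is therefore at most $1/\max(q,1)$. By (\ref{eq:XQ}), $X_\mu(e')\le Q+1\le3q+4$. This proves (\ref{eq:seven}).

Now fix a skeletal tree that satisfies all the inequalities for $F$. By the Harris inequality and Lemma \ref{lem:cuts}, the conditional mean of $\mathbf 1\{e\in J\}X_\mu(e')$ is at least $g(\mu)^2(\lambda_{e'}-\mu)/\mu$. The chains in $F$ have length at most $\ell/4$, so
\[
\sum_{e'\notin F}(\lambda_{e'}-\mu)\ge S-2m\cdot\ell/4=S/2 .
\]
Summing (\ref{eq:seven}) over $e'$ gives $\pi\,g(\mu)^2S/(2\mu)\le14m$, as required.
\end{proof}

\subsection{Proof of Theorem \ref{thm:skeleton}}\label{ssec:pf1}

\begin{proof}
Put $\gamma=\eps/3$. We first choose $\eta\le1/8$ small and then $\ell_0$ large. For $\ell\ge\ell_0$, set
\[
w=\lfloor\eta\ell\rfloor,\qquad L=\lceil\eta^2\ell\rceil .
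\]
If $\ell_0$ is large, then $w\ge\eta\ell/2$ and $\lfloor w/(2L)\rfloor\ge1/(4\eta)$. By (\ref{eq:hyp}), we can also ensure that
\begin{equation}\label{eq:small}
S\var_L\le m\,\eta^{-2}L\var_L\le\gamma m .
\end{equation}
Let $G$ be the event that every chain contains a cut and every $2w$-window contains a cut. Let $\Pi$ be the conditional $\PP_L$-probability of $G$ given the skeletal tree.

\emph{Step 1: the probability of $G$.} Starting from its first vertex, divide each chain of length at least $w$ into $\lfloor\lambda_e/w\rfloor$ disjoint $w$-windows and a remainder. If each of these windows and each shorter chain contains a cut, then $G$ occurs. By the Harris inequality,
\[
\Pi\ge g(w)^{S/w}\prod_{e:\ \lambda_e<w}g(\lambda_e).
\]
We have $S/w\le2m/\eta$ and $1-g(w)\le(1-c)^{1/(4\eta)}$. For small $\eta$, the first factor is thus at least $e^{-\gamma m/2}$.

For the second factor, sum over the set of chains shorter than $w$ and over the powers of two $\mu_e$ with $\mu_e\le\lambda_e<2\mu_e$. Lemma \ref{lem:short} gives
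\[
\E_L\Big[\prod_{e:\ \lambda_e<w}g(\lambda_e)^{-1}\ \Big|\ \tau\Big]
\le\Big(1+\sum_{\mu=2^i\le w}\frac{28\mu}{\ell\,g(\mu)^3}\Big)^{2m-1}
\le(1+C\eta)^{2m}.
\]
The last inequality uses $g(\mu)\ge c(\mu/w)^{1/16}$ for $\mu\le w$, and $C$ does not depend on $\eta$. So, for small $\eta$ and every shape $\tau$,
\begin{equation}\label{eq:inverse}
\E_L[\Pi^{-1}\mid\tau]\le e^{\gamma m},\qquad \PP_L(G\mid\tau)\ge e^{-\gamma m}.
\end{equation}
The second bound follows from the first by Jensen's inequality.

\emph{Step 2: the shape given $G$.} Let $\PP_G=\PP_L(\,\cdot\mid G)$. Break a configuration in $G$ at the first cut of every chain. This gives $m-1$ pieces that contain a fork, each with two ordered vacated places, and $m$ pieces that contain a tip. List the pieces of each sort in depth-first order. Place them in that order at the internal vertices and at the leaves of any other shape.

Every maximal run of non-cuts on a chain lies within one piece and remains a maximal run, so $G$ is preserved. We obtain a weight-preserving bijection between the configurations in $G$ with any two given shapes. Hence the shape is uniform under $\PP_G$. Since
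\[
\PP_L(\tau=t)=\frac{\PP_L(G)}{\PP_L(G\mid\tau=t)}\,\PP_G(\tau=t),
\]
the bounds (\ref{eq:trunc}), (\ref{eq:small}) and (\ref{eq:inverse}) give (\ref{eq:a}).

\emph{Step 3: the lengths given $G$.} The event $G$ is determined by the core and the multiset of segments. Description (D) therefore holds under $\PP_G$, with $J$ the set of all chains. The labeled shape together with the vector $D$ has distribution $\UU_m$.

On $G$, every segment has length at most $2w$. The chains of the core have total length at most $2m\cdot4w\le8\eta S$. The sum of the squared lengths of the segments is at most $2wS\le2\eta S^2/m$. Fix a set $F$ of chains. By Hoeffding's inequality, given $D$, the total length of the segments sent to $F$ deviates from its mean by more than $\eta^{1/4}S$ with probability at most $2e^{-m/\sqrt\eta}$.

Take a union bound over the $2^{2m-1}$ sets $F$. Outside an event of probability at most $(4e^{-1/\sqrt\eta})^m$,
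\[
\sum_e|\lambda_e/S-D_e|\le2(\eta^{1/4}+8\eta).
\]
For small $\eta$ we conclude that
\begin{equation}\label{eq:PG}
\PP_G(Y\in\mathcal A)\le\UU_m(\mathcal A^\eps)+\eps^m .
\end{equation}

\emph{Step 4: return to $\PP$.} Let $A$ be an event determined by the skeletal tree and the labels of its tips. By the Cauchy-Schwarz inequality and (\ref{eq:inverse}),
\[
\PP_L(A)^2\le\E_L[\mathbf 1_A\Pi]\ \E_L[\Pi^{-1}]\le e^{\gamma m}\,\PP_G(A).
\]
Together with (\ref{eq:trunc}), (\ref{eq:small}) and (\ref{eq:PG}), this proves (\ref{eq:b}). We also have $\PP(A^c)\ge e^{-2\gamma m}\PP_G(A^c)$. Hence $\PP(A)\le\PP_G(A)+2\gamma m$, and (\ref{eq:c}) follows from (\ref{eq:PG}).
\end{proof}

\subsection{Proof of Theorem \ref{thm:horton} and Corollary \ref{cor:entropy}}\label{ssec:pf2}

To apply Theorem \ref{thm:skeleton}, we must show that skeletons are long. There are $\mathcal C_s\le4^{s-1}$ subsets of $\{0,1\}^*$ of size $s$ that are closed under taking parents. So at most $4^{x}$ skeletons have fewer than $x$ vertices. A spanned skeleton determines its $m$ leaves, so its size $s_m$ satisfies
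\begin{equation}\label{eq:spanned}
\Pr(s_m<\ell_0m)\le4^{\ell_0m}\Big/\binom nm\le\big(4^{\ell_0}m/n\big)^m .
\end{equation}
For Horton skeletons we use a swapping argument.

\begin{lem}\label{lem:hortonlong}
For every $\ell_0$ there is $C$ such that, for all $n$, all $k\ge2$ and all $m\ge2$,
\[
P_n(N_k=m,\ S_k<\ell_0m)\le(C2^{-k/6})^m .
\]
\end{lem}

\begin{proof}
Let $T$ belong to this event. Let $t_1,\dots,t_m$ be the basins of the tips, from left to right, and put $j=\lfloor m/2\rfloor$. For each $i\le j$, choose a leaf $y_i$ of $t_{j+i}$ and exchange it with the whole basin $t_i$. Call the resulting tree $T'$. It has $n$ leaves.

The tree $T'$ and the old skeleton determine $T$ and the leaves $y_i$. Indeed, the modified basin $t_{j+i}$ contains exactly one branch of order $k$, and the head of this branch is at $y_i$. So each $T'$ arises at most $4^{\ell_0m}$ times.

Tolls change only on the old skeleton and at the proper ancestors of $y_i$ in $t_{j+i}$. The ancestor at distance $r$ changes its toll by at most $\var_r$. By (\ref{eq:hyp}), $\sum_{1\le r\le x}\var_r\le\frac12\ln x+C$. Every $t_i$ has at least $2^{k-1}$ leaves, and $j\ge m/3$. Therefore
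\[
\sum_{y_1,\dots,y_j}e^{\Phi(T')}\ \ge\ e^{\Phi(T)-Cm}\prod_{i\le j}|t_{j+i}|^{1/2}\ \ge\ e^{\Phi(T)-Cm}\,2^{(k-1)m/6}.
\]
The sum of the left side over $T$ is at most $4^{\ell_0m}Z_n$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:horton}]
We start with the uniform case. Each tree with $j$ leaves is the pruning of exactly $2^{m-2j}\binom{m-2}{2j-2}$ trees with $m\ge2$ leaves \cite{shreve,chun}. So the pruning of a uniform tree is uniform given its size. Using $\mathcal C_{j-1}\le4^{j-1}$ and $\mathcal C_{m-1}\ge4^{m-1}/(2m^2)$, we also get
\[
\UU_m(N_2(\tau)=j)\le m^2\,2^{-(m-2)}\binom{m-2}{2j-2}.
\]
By the binomial tail bound, the sets $\{|N_2(\tau)/m-1/4|>\delta\}$ are rare for every $\delta>0$.

Under $\UU_m$, the total length of the chains that end in forks has the distribution $\mathrm{Beta}(m-1,m)$. So the sets on which this length differs from $1/2$ by more than $\delta$ are rare as well. For the Horton skeleton of level $k$, this relative length is $S_{k+1}/S_k$.

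Call the level $k$ \emph{bad} if $|N_{k+1}/N_k-1/4|>\delta$ or $|S_{k+1}/S_k-1/2|>\delta$. By (\ref{eq:rare}) and Lemma \ref{lem:hortonlong},
\[
P_n(N_k=m,\ k\text{ is bad})\le Ce^{-cm}P_n(N_k=m)+(C2^{-k/6})^m .
\]
The positive numbers $N_k$ of a tree are distinct, so $\sum_kP_n(N_k=m)\le1$. The sum of the bound over $k\ge k_0$ and $m\ge M/5$ is therefore less than $\eps$ when $k_0$ and $M$ are large.

Take $\delta$ small. Outside the exceptional event, if $k\ge k_0$ and $N_k\ge M$, then $N_{k+1}\ge M/5$ and neither $k$ nor $k+1$ is bad. Both ratio estimates follow, because
\[
\frac{\Lambda_{k+1}}{\Lambda_k}=\frac{S_{k+1}-S_{k+2}}{S_k-S_{k+1}}\cdot\frac{N_k}{N_{k+1}} .
\]

Next fix $k$. Iterating the estimate for uniform trees shows that the sets $\{N_k(\tau)<5^{-k}m\}$ are rare. Let $\ell_0$ be the corresponding constant in (\ref{eq:rare}), and take a spanned skeleton with $m=\lfloor4^{-\ell_0}n/2\rfloor$ tips. By (\ref{eq:rare}) and (\ref{eq:spanned}), its shape satisfies $N_k(\tau)\ge5^{-k}m$ with probability tending to one. The heads of the branches of order $k$ in $\tau$ give disjoint basins of $T$ of order at least $k$. Hence $N_k(T)\ge N_k(\tau)\ge c_kn$.

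Finally, the ratio estimate holds from level $k_0$ until $N_k$ falls below $M$, and at most $\log_2M$ levels follow. Since $c_{k_0}n\le N_{k_0}\le n$ with probability tending to one and $\eps$ is arbitrary, $K/\log_4n\to1$ in probability.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:entropy}]
Since $\mathcal C_{m-1}\le4^m$, we have $H(\tau_k)\le\log_2(n+1)+\E[2N_k]$. For the lower bound, fix $\eps$, the corresponding $\ell_0$, and a large $k$. By Theorem \ref{thm:horton} and Lemma \ref{lem:hortonlong}, with probability tending to one we have $N_k\ge c_kn$ and $S_k\ge\ell_0N_k$. For such values of $(N_k,S_k)$, inequality (\ref{eq:a}) shows that the conditional entropy of $\tau_k$ is at least
\[
\log_2\mathcal C_{N_k-1}-2\eps N_k\ge2(1-\eps)N_k-C\ln n .
\]
As $N_k\le n$, it follows that $H(\tau_k)\ge(1-\eps)\E[2N_k]-o(n)$. Since $\E N_k\ge c_kn/2$ for large $n$, the corollary follows.
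\end{proof}

\subsection{Proof of Theorem \ref{thm:crt}}\label{ssec:pf3}

We need one more lemma, which excludes a single very long chain.

\begin{lem}\label{lem:long}
There are $\ell_0$ and $C$ such that $\PP(\max_e\lambda_e\ge m^{-3/4}S)\le C/m$ whenever $S\ge\ell_0m$.
\end{lem}

\begin{proof}
We may assume that $m$ is large and that $\ell\ge16$. Write a uniform vector on the simplex as $2m-1$ independent exponential variables divided by their sum. Since $e^{-1/2}>1/2$, at least $m$ of its coordinates are at least $1/(4m)$, except with exponentially small probability. A perturbation of $\ell^1$ norm $1/16$ can push at most $m/2$ of these below $1/(8m)$. By (\ref{eq:rare}), outside an event of $\PP$-probability at most $Ce^{-cm}$, at least $m/2$ chains have length at least $\mu=\lfloor\ell/8\rfloor$.

Let $A$ be the event that this holds and that some chain $e$ has length at least $m^{-3/4}S$. Take $L=S$, so that the factors in (\ref{eq:trunc}) are bounded. Write $g=g(\mu)$, and note that $g\ge cm^{-1/16}$.

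Fix a skeletal tree in $A$. Consider the fraction of the chains of length at least $\mu$ that contain a cut, and the fraction of the $\mu$-windows of $e$ that contain a cut. Each has mean at least $g$, so each is at least $g/2$ with probability at least $g/2$. By the Harris inequality, both are at least $g/2$ with probability at least $g^2/4$. In that case $X_\mu(e)\ge3gm^{1/4}$. By (\ref{eq:XQ}), the event
\[
A'=\big\{|J|\ge gm/4\ \text{ and }\ \max_{e'}Q_\mu(e')\ge2gm^{1/4}\big\}
\]
then occurs. Hence $\PP(A)\le Cg^{-2}\,\PP_L(A')$.

We bound $\PP_L(A')$ using (D). Given a core with $|J|\ge gm/4$, a chain $e'\in J$ has $D_{e'}>gm^{-3/4}/16$ with probability
\[
(1-gm^{-3/4}/16)^{|J|-1}\le e^{-cg^2m^{1/4}}.
\]
The sum of $Q_\mu$ over all chains is at most $S/\mu\le16m$. So if $D_{e'}\le gm^{-3/4}/16$, then $Q_\mu(e')$ is a sum of independent $[0,1]$-valued variables with total mean at most $gm^{1/4}$. By the Chernoff bound, it reaches $2gm^{1/4}$ with probability at most $e^{-gm^{1/4}/3}$. Thus $\PP_L(A')\le4m\,e^{-cm^{1/8}}$, and the lemma follows.
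\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:crt}]
We use the following facts from \cite[Section 4.3]{aldous}. Let $\mathcal R_m$ be the subtree of $\mathcal T$ spanned by the root and $m$ independent points drawn from the mass measure, and let $\sigma_m$ be its total length.
\begin{itemize}
\item With a uniformly random planar embedding, $\mathcal R_m/\sigma_m$ has distribution $\UU_m$.
\item The numbers $\sigma_m^2/2$ are the arrival times of a Poisson process of rate one.
\item The tree $\mathcal T$ is compact and its mass measure has full support. Hence $\mathcal R_m$, with the uniform measure on its $m$ points, converges to $\mathcal T$ almost surely.
\end{itemize}
In particular, under $\UU_{2m}$ the square of the relative length spanned by the first $m$ labels has the distribution $\mathrm{Beta}(m,m)$.

\emph{Step 1: a few random leaves nearly span the tree.} Put the leaves of $T$ in uniformly random order. Let $T^{(m)}$ be the skeleton spanned by the first $m$ of them, and let $s_m$ be its size. Fix $\eps\in(0,1/8)$. Take $\ell_0$ large, put $\delta=4^{-\ell_0}/2$, and let $m_*$ be the largest power of two not exceeding $\delta n$. For $2\le m\le m_*/2$, the following statements hold with probability at least $1-C/m$.
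\begin{enumerate}
\item We have $2^{1/2-\eps}\le s_{2m}/s_m\le2^{1/2+\eps}$.
\item Every chain of $T^{(2m)}$ has length at most $m^{-3/4}s_{2m}$.
\item In the shape of $T^{(2m)}$, every basin with at least $2\log_2m$ leaves contains one of the first $m$ labels.
\end{enumerate}
Indeed, (\ref{eq:spanned}) gives $s_{2m}\ge2\ell_0m$ except with probability at most $4^{-m}$. The first statement then follows from (\ref{eq:rare}) and the Beta distribution above, and the second from Lemma \ref{lem:long}. For the third, there are fewer than $4m$ basins, and a basin with $j$ leaves misses the first $m$ labels with probability at most $2^{-j}$.

The last two statements imply that every vertex of $T^{(2m)}$ is within distance $2(\log_2m)\,m^{-3/4}s_{2m}$ of $T^{(m)}$. Let $M$ be a large power of two, and sum over the powers of two $m\in[M,m_*/2]$. Write $d_H$ for the Hausdorff distance in $T$. With probability at least $1-C/M$,
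\[
d_H(T^{(m_*)},T^{(M)})\le C\,s_M\,M^{-3/4}\ln M .
\]
Since $m_*\le s_{m_*}\le2n$, on the same event we have
\begin{equation}\label{eq:sM}
c\,n^{1/2-\eps}\le s_M\le CM^{1/2}n^{1/2+\eps}.
\end{equation}
With probability at least $1-2/n$, every basin of $T$ with at least $(4/\delta)\ln n$ leaves contains one of the first $m_*$ leaves. Then $d_H(T,T^{(m_*)})\le C\ln n$, which is negligible by (\ref{eq:sM}). So, with probability at least $1-C/M-o(1)$,
\begin{equation}\label{eq:dH}
d_H(T,T^{(M)})\le C\,s_M\,M^{-3/4}\ln M .
\end{equation}
On this event, $s_M/M-1\le h(T)\le Cs_M$. As $\eps$ and $M$ are arbitrary, (\ref{eq:sM}) shows that $\ln h(T)/\ln n\to1/2$ in probability.

\emph{Step 2: the limit of the skeleton.} For fixed $M$, (\ref{eq:spanned}) gives $s_M\to\infty$ in probability. By (\ref{eq:c}), the profile of $T^{(M)}$ converges in distribution to $\UU_M$. Equip $T^{(M)}$ with the uniform measure on its tips, and divide its distances by $s_M/\sqrt{2M}$. Since $\sigma_M/\sqrt{2M}\to1$, the resulting space converges in distribution to $\mathcal T$ when first $n\to\infty$ and then $M\to\infty$.

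In the same iterated limit, $T^{(M)}/h(T^{(M)})$ converges to $\mathcal T/h(\mathcal T)$. Since $h(\mathcal T)>0$ almost surely, (\ref{eq:dH}) also shows that $d_H(T,T^{(M)})/h(T)\to0$ in probability.

\emph{Step 3: the measures.} Fix $\kappa>0$. A skeleton with $M_1$ tips is a union of $M_1$ paths of length at most $h(T)$. By Step 2, there is thus a number $I$ such that, for large $n$ and with probability at least $1-\kappa$, the space $T/h(T)$ can be partitioned into at most $I$ sets of diameter at most $\kappa$. Choose the partition as a function of $T$ alone.

Given $T$, the first $M$ leaves are a uniform sample without replacement. On this partition, the expected $\ell^1$ distance between their empirical measure and the uniform measure on all leaves is at most $\sqrt{I/M}$. Hence the Prokhorov distance between the two measures on $T/h(T)$ tends to zero in probability in the iterated limit.

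It follows that the Gromov-Hausdorff-Prokhorov distance between $T/h(T)$ and $T^{(M)}/h(T^{(M)})$ tends to zero in probability in that limit. Together with Step 2, this proves the theorem.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}\label{ssec:pf4}

We give a fixed reward to certain branches and pay it in small installments along the branch. The analysis uses the decomposition of a tree along its root branch, as in \cite{frv}.

\begin{proof}
\emph{Step 1: the parameters.} For an integer $q\ge0$ and a real $\beta\ge0$, put
\[
W(x)=\sum_{0\le i<q}x^i+e^\beta\sum_{i\ge q}x^i,\qquad f(x)=\frac{x^2W(x)}{2(1-x)},\qquad 0<x<1 .
\]
The ratio $f(x)/x$ increases strictly from $0$ to $\infty$. So $f$ has a unique fixed point $x_*\in(0,1)$, and
\[
f'(x_*)=2+\frac{x_*}{1-x_*}+\frac{x_*W'(x_*)}{W(x_*)} .
\]
This number is continuous in $\beta$ and equals $4$ at $\beta=0$. As $\beta\to\infty$, we have $x_*\to0$ and $W(x_*)=2(1-x_*)/x_*\to\infty$. The second sum in $W$ then dominates, so $f'(x_*)\to2+q$. Taking $q=0$ if $R\le4$, and $q>R-2$ otherwise, we can choose $\beta$ so that $f'(x_*)=R$.

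Let $\omega_j\ge1$ be a nondecreasing sequence with $\omega_j/j$ nonincreasing. For part 1 it will be a large constant. For part 2, we may assume that the given sequence has these properties. Indeed, first replace $\omega_j$ by $\max(1,\inf_{i\ge j}\omega_i)$, and then by $\min_{i\le j}\omega_i\,j/i$. The new sequence still tends to infinity and is eventually at most the old one.

\emph{Step 2: the toll.} Let $t$ have order $j+1\ge2$. The \emph{tributaries} of its root branch are the two basins of order $j$ at the head, and the side trees at its other vertices. Call $t$ \emph{rich} if at least $q$ of these side trees have order $j$. Put
\[
B(t)=\min\Big(\beta,\ \sum_v\frac{\omega_j}{h(t_v)}\Big),
\]
where the sum is over the vertices $v$ of the root branch for which $t_v$ is rich. If the root has a child $u$ on the root branch, let $\phi(t)=B(t)-B(t_u)$. Otherwise let $\phi(t)=B(t)$. A single leaf has toll $0$.

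We have $0\le\phi(t)\le\omega_j/h(t)$ and $j\le h(t)$. Two distinct trees with the same $[\,\cdot\,]_r$ both have height at least $r$. Hence $\var_r\le\omega_r/r$. By telescoping,
\begin{equation}\label{eq:decomp}
\Phi(t)=B(t)+\sum_{\text{tributaries }s}\Phi(s),\qquad 0\le B(t)\le\beta\,\mathbf 1\{t\text{ is rich}\}.
\end{equation}

\emph{Step 3: a recursion over orders.} Since $\phi\ge0$, we have $Z_{n+n'}\ge Z_nZ_{n'}$. Thus $z=\lim Z_n^{-1/n}$ exists, and it is positive because $\phi$ is bounded. For $y>0$, give each tree the weight $y^{|t|}e^{\Phi(t)}$. Let $p_j$ be the total weight of the trees of order $j$, and put
\[
d_j=1-2\sum_{i<j}p_i,\qquad x_j=2p_j/d_j,\qquad\text{so that}\quad d_{j+1}=d_j(1-x_j).
\]
Suppose that $x_1,\dots,x_j<1$. Consider the sequences of left or right side trees of order at most $j$ in which exactly $i$ trees have order $j$. Their total weight is $(2p_j)^id_j^{-i-1}=x_j^i/d_j$. By (\ref{eq:decomp}),
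\begin{equation}\label{eq:rec}
\frac{x_j^2}{2(1-x_j)^2}\le x_{j+1}\le f(x_j).
\end{equation}
The two bounds are the values obtained by replacing $B(t)$ by $0$ and by $\beta\mathbf 1\{t\text{ is rich}\}$. If instead $j$ is the first index with $x_j\ge1$, then $p_{j+1}=\infty$.

For $y<z$ the total weight is finite, so all $x_j<1$. The lower bound in (\ref{eq:rec}) then forces $x_j\le3/5$. By monotone convergence, $x_j\le3/5$ also holds at $y=z$, for every $j$.

\emph{Step 4: nearly all rewards are paid.} Take $y=z$. We claim that if $x_1,\dots,x_j\ge x_*$, then
\begin{equation}\label{eq:lower}
x_{j+1}\ge(1-C\omega_j^{-1/2})\,f(x_j),
\end{equation}
where $C$ depends only on $q$ and $\beta$.

Let $\pi_i$ be the normalized weight on the trees of order $i$. On the trees of order $j+1$, let $\pi^0$ and $\pi^1$ be the distributions obtained by replacing $B(t)$ in (\ref{eq:decomp}) by $0$ and by $\beta\mathbf 1\{t\text{ is rich}\}$. Both $\pi_{j+1}$ and $\pi^1$ have density at most $e^\beta$ with respect to $\pi^0$.

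Under $\pi^0$, the root branch is generated from the root by independent steps. A vertex is the head with probability $d_{j+1}$, and it has a side tree of order $i\le j$ with probability $2p_i$. Given their orders, the tributaries are independent with distributions $\pi_i$. The mean number of tributaries of order $i$ is at most $3d_i/d_{j+1}$.

The height is at most the length of the root branch plus the largest height of a tributary. Put $A_i=\|d_ih\|_{L^\alpha(\pi_i)}$ for $\alpha>1$. Since $d_{j+1}/d_i\le(1-x_*)^{j+1-i}$,
\[
\|d_{j+1}h\|_{L^\alpha(\pi^0)}\le C_\alpha+\Big(3\sum_{i\le j}(d_{j+1}/d_i)^{\alpha-1}A_i^\alpha\Big)^{1/\alpha}\le C_\alpha+\kappa_\alpha\max_{i\le j}A_i ,
\]
where $\kappa_\alpha=\big(3\sum_{l\ge1}(1-x_*)^{l(\alpha-1)}\big)^{1/\alpha}$. The number $A_{j+1}$ is at most $e^{\beta/\alpha}$ times the left side. As $\alpha\to\infty$, we have $e^{\beta/\alpha}\kappa_\alpha\to1-x_*<1$. Fix a large $\alpha$. Induction from $A_1=0$ bounds all these norms by a constant. Since $d_j\le\frac52d_{j+1}$, the mean of $d_jh$ under $\pi^0$ is at most $C$.

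Let $\Gamma$ be the number of vertices of the root branch up to and including the first one that has a tributary of order $j$. Under $\pi^0$, it is geometric with parameter $d_j$. If $t$ is rich, then the basins of all these $\Gamma$ vertices are rich, so $B(t)=\beta$ as soon as $\omega_j\Gamma\ge\beta h(t)$. This condition can fail only if $d_j\Gamma<\omega_j^{-1/2}$ or $\beta d_jh>\omega_j^{1/2}$. Each of these events has probability at most $C\omega_j^{-1/2}$ under $\pi^0$, and hence, with a larger $C$, under $\pi^1$. This proves (\ref{eq:lower}).

We deduce that for every $\theta>0$ there is $\omega^*=\omega^*(\theta,q,\beta)$ such that
\begin{equation}\label{eq:xk}
x_k\le x_*+\theta\qquad\text{whenever }\omega_k\ge\omega^* .
\end{equation}
Indeed, suppose that $x_k>x_*+\theta$. By (\ref{eq:rec}), $x_i\le x_*$ implies $x_{i+1}\le x_*$, so all earlier terms exceed $x_*$. For $x\ge x_*+\theta$, the ratio $f(x)/x$ is bounded below by a constant greater than one. If $\omega^*$ is large, (\ref{eq:lower}) then makes $x_j$ grow geometrically for $j\ge k$. This contradicts $x_j\le3/5$.

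\emph{Step 5: the branch numbers.} Fix $k$, and multiply the weight of each tree by $e^{aN_k+a'N_{k+1}}$. The decomposition of Step 3 applies to the new weights. It gives numbers $\tilde x_j$ with $\tilde x_j=x_j$ for $j<k$ and, as long as the previous terms are less than one,
\[
\tilde x_k=e^ax_k,\qquad\tilde x_{k+1}\le e^{a'}f(\tilde x_k),\qquad\tilde x_{j+1}\le f(\tilde x_j)\quad(j>k).
\]
Suppose that
\begin{equation}\label{eq:cond}
x_1,\dots,x_{k-1}<1,\qquad e^ax_k<1,\qquad e^{a'}f(e^ax_k)\le x_* .
\end{equation}
Then all $\tilde x_j<1$, so the new total weight is at most $1/2$. Consequently, under $P_n$,
\begin{equation}\label{eq:mgf}
\E\big[e^{aN_k+a'N_{k+1}}\big]\le\frac{1}{y^nZ_n}=(z/y)^n\,e^{o(n)} .
\end{equation}

By induction using (\ref{eq:rec}), each power series $p_j(y)$ is finite, and hence continuous, in a neighborhood of $z$. So (\ref{eq:cond}) holds for some $y>z$, with $a=0$ and $a'$ sufficiently negative. By (\ref{eq:mgf}) and Markov's inequality, there is $c'>0$, depending on $k$, such that $N_{k+1}\ge c'n$ with probability tending to one.

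Now take $y=z$, $a=\pm a_0$ and $a'=-Ra-\eps a_0/2$. We have
\[
\ln f(e^ax_*)=\ln x_*+Ra+O(a^2).
\]
So we can fix $a_0>0$ and then $\theta>0$, depending only on $\eps$, $q$ and $\beta$, such that (\ref{eq:cond}) holds for both signs whenever $x_k\le x_*+\theta$. For such $k$, (\ref{eq:mgf}) and Markov's inequality give
\[
|N_k-RN_{k+1}|\le\tfrac{\eps}{2}N_{k+1}+\tfrac{\eps}{2}c'n\le\eps N_{k+1}
\]
with probability tending to one.

By (\ref{eq:xk}), this proves (\ref{eq:sharp}) whenever $\omega_k\ge\omega^*$. The constant sequence $\omega_j=\omega^*$ gives part 1. A sequence tending to infinity gives part 2.
\end{proof}

\end{document}
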